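# On the Size of the Generative Advantage: Naive Bayes is at most quadratically faster than large-margin learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Naive Bayes is commonly said to need logarithmically many examples where a discriminative linear classifier needs linearly many. We ask how large the gap can be when both run on the same distribution and the discriminative learner uses a margin. For binary features with probabilities bounded away from 0 and 1, it is exactly quadratic. Whatever error naive Bayes attains with $m$ iid examples, standard margin-penalized learning nearly attains with $O(m^2)$, in any dimension and under any dependence among the features. The reason is that naive Bayes has a margin of order $1/m$ on every such distribution. No rotation-invariant learner can improve the exponent. Random sampling is essential: if the two classes are given exactly equal numbers of examples, the gap can be as large as six examples against linearly many.

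## 1 Introduction

Naive Bayes and logistic regression both produce linear classifiers. The first fits a model of the inputs and labels together, and the second fits the decision rule. Ng and Jordan [7] showed that with $n$ features, naive Bayes can come close to its limiting error after $O(\log n)$ examples, whereas minimizing training error may require $\Omega(n)$. This is often read as an exponential advantage for generative learning.

The two bounds, however, concern different problems. The first assumes that little probability lies near the limiting naive Bayes boundary, and the second is a worst case. Under the assumption of the first, a large-margin discriminative learner also does well. Without it, naive Bayes might succeed on problems where no good classifier has a useful margin. How much faster than a large-margin learner can naive Bayes be on one and the same problem?

We answer this for discrete inputs. We keep the nondegeneracy condition of [7, Theorem 4] and assume nothing else about the distribution. We show: (a) After $m$ examples, the naive Bayes boundary lies at distance $\Omega(1/m)$ from most of the data, with inputs scaled to unit length. (b) Hence a fixed margin-penalized learner matches its error, to any fixed accuracy and for all large $m$, with $O(m^2)$ examples. (c) On some distributions, naive Bayes needs $O(\sqrt n)$ examples and every rotation-invariant learner needs $\Omega(n)$, so the exponent 2 is exact. (d) With exactly balanced training sets, no dimension-free comparison with such learners holds.

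## 2 Preliminaries

Let $\mathcal D$ be a distribution on $\{-1,1\}^n\times\{-1,1\}$. We use the inner product $\langle x,x'\rangle=\frac1n\sum_i x_ix'_i$, so every input has norm 1. Products, quotients and functions of vectors are taken coordinatewise. For a label $b$, let $\pi_b=p(y=b)$ and $\mu_b=\mathrm E[x\mid y=b]$.

Fix $\rho_0>0$. We call $\mathcal D$ *regular* if every $\pi_b$ and every $p(x_i=1\mid y=b)$ lies in $[\rho_0,1-\rho_0]$.

Naive Bayes receives $m$ iid examples $(x^{(j)},y^{(j)})$, of which $m_b$ have label $b$. With a fixed smoothing constant $l>0$, it sets

$$\hat p(y=b)=\frac{m_b+l}{m+2l},\qquad \hat p(x_i\mid y=b)=\frac{1+x_i\hat\mu_{b,i}}2,\qquad \hat\mu_b=\frac{\sum_{j:y^{(j)}=b}x^{(j)}}{m_b+2l}.$$

The classifier $h_{\rm Gen}$ predicts $+1$ exactly when

$$f(x)=\frac1n\log\frac{\hat p(y=1)\prod_i\hat p(x_i\mid y=1)}{\hat p(y=-1)\prod_i\hat p(x_i\mid y=-1)}=\langle w,x\rangle+\text{const}$$

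is positive. Here $w=\operatorname{artanh}\hat\mu_+-\operatorname{artanh}\hat\mu_-$. Using the true probabilities gives $f_\infty$, $w_\infty$ and $h_{{\rm Gen},\infty}$.

The discriminative classifier $h_{\rm Dis}$ receives $M$ iid examples. It thresholds the function $g(x)=\langle\beta,x\rangle+\theta$ obtained by minimizing

$$\frac1M\#\{j:y^{(j)}g(x^{(j)})<\gamma\}+\frac{25}{\gamma\sqrt M}\tag{1}$$

over $\|\beta\|=1$, $|\theta|\le2$ and $\gamma\in(0,1]$. This is the training-error minimizer analyzed in [7], with the usual margin penalty.

A learner is *rotation-invariant* if applying one orthogonal map to the training and test inputs does not change the distribution of its prediction. With symmetric tie-breaking, this covers $h_{\rm Dis}$, linear support vector machines, and logistic regression with or without an $L_2$ penalty.

Finally, let $\varepsilon(h)=\Pr[h(x)\ne y]$, and let $\varepsilon_{\rm Gen}(m)$ and $\varepsilon_{\rm Dis}(M)$ be the two learners' expected errors. We write $A\lesssim B$ or $A=O(B)$ with constants that depend only on $\rho_0$ and $l$.

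## 3 Analysis of algorithms

The discriminative side is standard.

**Proposition 1** *Let $h$ threshold an affine function $F$ with weight vector $c$. For every $\gamma\in(0,1]$,*

$$\varepsilon_{\rm Dis}(M)\le\varepsilon(h)+\Pr\big[|F(x)|\le\gamma\|c\|\big]+\frac{27}{\gamma\sqrt M}.$$

**Proof.** By [3, Theorem 2], with probability at least $1-2e^{-2t^2}$ the following holds for all $g$ and $\gamma$. The probability $\Pr[yg(x)\le0]$ exceeds the first term of (1) by at most

$$8\mathcal R/\gamma+\sqrt{\log\log_2(2/\gamma)/M}+t/\sqrt M,$$

where $\mathcal R\le3/\sqrt M$ is the Rademacher complexity of our class. So $\varepsilon_{\rm Dis}(M)$ is at most $2/\sqrt M$ plus the expectation of (1) at any fixed $(g,\gamma)$. Take $g=F/\|c\|$ with its intercept clipped to $[-2,2]$. If $c=0$, take a $g$ with intercept $\pm2$ that agrees with $h$. $\square$

It remains to show that naive Bayes leaves few points near its own boundary. We will prove that, wherever $f(x)$ might be near zero, it fluctuates too much with the training set to fall in a short interval. The first step is to identify these fluctuations.

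Assume from now on that $\mathcal D$ is regular. Let $\Sigma_b$ be the covariance matrix of class $b$, and put

$$\delta=\|\mu_+-\mu_-\|,\qquad \tau_b^2=\frac1{n^2}\sum_{i,i'}\Sigma_b(i,i')^2,\qquad \tau=\max_b\tau_b\le1.$$

The diagonal entries and the Cauchy–Schwarz inequality give, respectively,

$$1/n\lesssim\tau^2,\qquad \operatorname{Var}(\langle c,x\rangle\mid y=b)\le\tau\|c\|^2\quad\text{for all }c.\tag{2}$$

Let $k_b=\pi_bm$, $\nu_b=m_b/k_b-1$ and $v_b=1-\mu_b^2$. For a test input $x$, define

$$a_b=\frac{x}{1+x\mu_b}=\frac{x-\mu_b}{v_b},\qquad K_b(x,x')=\langle a_b,x'-\mu_b\rangle,\qquad B_b=\tfrac12+(2l-1)\langle a_b,\mu_b\rangle .$$

Note that $\frac12\le|a_{b,i}|\lesssim1$. With sums running over the training examples of class $b$, let

$$L_b=\frac1{k_b}\sum_jK_b(x,x^{(j)}),\qquad U_b=\frac1{k_b^2}\sum_{j<j'}\big\langle a_b^2,(x^{(j)}-\mu_b)(x^{(j')}-\mu_b)\big\rangle .$$

Write $\sigma_b(x)^2=\mathrm E[K_b(x,x')^2]$ for $x'$ drawn from class $b$. The summands above are centered and uncorrelated, so for fixed $x$,

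$$\mathrm E\nu_b^2\lesssim1/m,\qquad \mathrm EL_b^2=\sigma_b(x)^2/k_b,\qquad \mathrm EU_b^2\lesssim\tau^2/m^2.\tag{3}$$

**Lemma 2** *For every fixed $x$,*

$$f(x)=f_\infty(x)+P+\sum_{b=\pm1}b\Big[(1-\nu_b)\Big(L_b-\frac{B_b}{k_b}\Big)-U_b\Big]+R,\tag{4}$$

*where $P$ depends only on the training labels, $\mathrm E|P|\lesssim\tau^2/\sqrt m$, and $\mathrm E|R|\lesssim\sqrt\tau\,m^{-3/2}+m^{-2}$. Moreover, $\mathrm E\|w\|\lesssim\delta+m^{-1/2}$.*

**Proof.** The estimated prior contributes $P=\frac1n\sum_bb\log((m_b+l)/k_b)$. Thus $\mathrm E|P|\lesssim1/(n\sqrt m)$, and (2) applies. For the other claims we may assume that $m$ exceeds a constant.

Fix a class and drop its subscript. Let $e=k^{-1}\sum_j(x^{(j)}-\mu)$, summed over that class, and let $\kappa=2l/k$. Then

$$\log\frac{1+x\hat\mu}{1+x\mu}=\log\Big(1+\frac{a(e-\kappa\mu)}{1+\nu+\kappa}\Big).$$

When $|e_i|$ and $|\nu|$ are below a small constant, Taylor's theorem shows that coordinate $i$ of this vector agrees with that of

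$$(1-\nu)a(e-\kappa\mu)-(\tfrac12-\nu)a^2e^2+(\nu^2-\kappa)ae+\kappa a^2\mu e+\tfrac13a^3e^3\tag{5}$$

up to $O(e_i^4+\nu^4+\kappa^2)$. The complementary event has probability $e^{-\Omega(m)}$ by Hoeffding's inequality, and on it both expressions are $O(\log m)$ because $l>0$. The expected absolute discrepancy is therefore $O(m^{-2})$. The same division into two events gives $\mathrm E(\operatorname{artanh}\hat\mu_i-\operatorname{artanh}\mu_i)^2\lesssim1/m$. Since $\|w_\infty\|\lesssim\delta$, this proves the bound on $w$.

Now average (5) over the coordinates. By (2), $\mathrm E\langle c,e\rangle^2\lesssim\tau/m$ for each fixed bounded $c$. So the third and fourth terms may be put in $R$.

For the fifth term, write $ke$ as a sum of $m$ iid centered vectors and expand $\mathrm E[e_i^3e_{i'}^3]$ over six example indices. Tuples in which some index occurs only once contribute zero. Tuples with at most two distinct indices contribute $O(m^{-4})$ in total. Every other tuple consists of three pairs, at least one of which joins coordinate $i$ to coordinate $i'$. Hence

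$$|\mathrm E[e_i^3e_{i'}^3]|\lesssim|\Sigma(i,i')|\,m^{-3}+m^{-4}.$$

This gives $\mathrm E\langle a^3,e^3\rangle^2\lesssim\tau m^{-3}+m^{-4}$, so the fifth term also goes in $R$.

For the second term, the identity $(x^{(j)}-\mu)^2=v-2\mu(x^{(j)}-\mu)$ gives

$$\langle a^2,e^2\rangle=2U+\frac{1+\nu}k\langle a^2,v\rangle-\frac2k\langle a^2\mu,e\rangle .$$

By (2) and (3), the second term is therefore $-U-(1-\nu)\langle a^2,v\rangle/(2k)$, up to terms allowed in $R$. Add the first term and use $a^2v=1-2a\mu$ to obtain the bracket in (4). $\square$

We next need to know that linear and quadratic sums are spread out. Let $Q(Z,\lambda)$ be the largest probability that $Z$ assigns to an interval of length $\lambda>0$.

**Lemma 3** *If $X_1,\dots,X_k$ are iid and centered, with $\mathrm E|X_1|=\alpha>0$ and $\mathrm EX_1^2=\sigma^2$, then*

$$Q\Big(\sum_jX_j,\lambda\Big)\lesssim\frac{\lambda+\sigma}{\alpha\sqrt k}.$$

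**Proof.** Let $Y=X_1-X_2$ and $D=\mathrm E\min(Y^2/\lambda^2,1)$. Esseen's inequality [2] states that $Q(\sum_jX_j,\lambda)\lesssim(kD)^{-1/2}$. Since $|Y|=\min(|Y|/\lambda,1)\max(|Y|,\lambda)$, the Jensen and Cauchy–Schwarz inequalities give $\alpha^2\le(\mathrm E|Y|)^2\le D(2\sigma^2+\lambda^2)$. $\square$

**Lemma 4** *Let $\xi_1,\dots,\xi_k$ be iid centered vectors with $\|\xi_j\|\lesssim1$ and $\mathrm E\langle\xi_1,\xi_2\rangle^2=T^2$, where $T>0$. For any real function $\phi$, the variable $Z=\sum_{j<j'}\langle\xi_j,\xi_{j'}\rangle+\sum_j\phi(\xi_j)$ satisfies*

$$Q(Z,\lambda)\lesssim\Big(\frac{\lambda+1}{kT}\Big)^{1/3}.$$

**Proof.** We use the following consequence of [5, Theorem 1.6]. Suppose a multilinear quadratic polynomial in independent fair signs has $r$ quadratic monomials on disjoint pairs of variables, each with coefficient of magnitude at least $\lambda$. Then it falls in any interval of length $\lambda$ with probability $O(r^{-1/3})$.

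Let $h=\lceil(4\lambda+1)/T\rceil$ and $r=\lfloor k/(2h)\rfloor$. If $r=0$ the claim is trivial. Otherwise take $2r$ disjoint blocks of $h$ indices. Generate each block by drawing two independent candidates and choosing between them with a fair sign. Given the candidates and the leftover vectors, $Z$ is a multilinear polynomial of degree at most two in the signs.

The coefficient joining blocks $2i-1$ and $2i$ is $W_i/4$, where $W_1,\dots,W_r$ are independent copies of

$$W=\sum_{j,j'\le h}V_{jj'},\qquad V_{jj'}=\langle\zeta_j,\zeta'_{j'}\rangle,$$

and all the $\zeta_j,\zeta'_{j'}$ are independent copies of $\xi_1-\xi_2$. We have $\mathrm EW^2=4h^2T^2$. The covariance operator of $\zeta_1$ has Hilbert–Schmidt norm $2T$, so $\mathrm E[V_{12}^2\mid\zeta_1]\lesssim T$. The vectors are symmetric, so we may multiply them by independent signs and apply Bonami's fourth-moment inequality. As $hT\ge1$, this gives

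$$\mathrm EW^4\lesssim\mathrm E\Big(\sum_{j,j'}V_{jj'}^2\Big)^2\lesssim h^4T^4+h^3T^3+h^2T^2\lesssim h^4T^4 .$$

By the Paley–Zygmund inequality, $|W|\ge hT\ge4\lambda$ with probability bounded below. By Chebyshev's inequality, a constant fraction of the $W_i$ are this large, except with probability $O(1/r)$. The cited result now gives $Q(Z,\lambda)\lesssim r^{-1/3}$. $\square$

We can now prove that the margin is automatic.

**Theorem 5** *For every $n$, every regular $\mathcal D$, every $m\ge1$ and every $t>0$,*

$$\Pr\Big[|f(x)|\le\frac tm\|w\|\Big]\lesssim t^{1/10}+m^{-1/28},$$

*where the probability is over the training set and an independent test example $(x,y)$.*

**Proof.** Let $u=\max(t^{1/10},m^{-1/28})$, which we may assume is below a small constant. Let $s=\delta+m^{-1/2}\le3$. By Lemma 2, $\Pr[\|w\|>s/u]\lesssim u$. So it suffices to show that the event

$$\mathcal E=\{|f(x)|\le u^9s/m\}$$

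has probability $O(u)$. We discard the event $\max_b|\nu_b|>\frac12$ when convenient, since its probability is $O(1/m)$. There are three cases, which use the randomness in $U_b$, $L_b$ and $\nu_b$ respectively.

*Case 1: $\tau\ge u^6s$.* Here $m\tau\ge u^6\sqrt m\ge u^{-8}$. Put $\eta=u^3\tau/m\ge u^9s/m$. By Markov's inequality,

$$\Pr[|R|>\eta]\lesssim u^{-3}\big((m\tau)^{-1/2}+(m\tau)^{-1}\big)\lesssim u.$$

Choose $b$ with $\tau_b=\tau$. Condition on $x$, the training labels and the examples of class $-b$. By (4), $-bk_b^2(f(x)-R)$ is then a constant plus a variable of the form in Lemma 4, with $\xi_j=a_b\cdot(x^{(j)}-\mu_b)$ and

$$T^2=\frac1{n^2}\sum_{i,i'}a_{b,i}^2a_{b,i'}^2\Sigma_b(i,i')^2\ge\tau^2/16 .$$

Thus $\Pr[|f(x)-R|\le2\eta]\lesssim\big((m^2\eta+1)/(m\tau)\big)^{1/3}+1/m\lesssim u$, which settles this case.

In the remaining cases $\tau<u^6s$. Write $x-\mu_b=(x-\mu_y)+(\mu_y-\mu_b)$ in the definition of $K_b$. Cauchy–Schwarz and (2) give $\mathrm E\sigma_b(x)^2\lesssim\tau^2+\tau\delta^2$. Together with (2), (3) and Lemma 2, this yields

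$$\mathrm E\sigma_b(x)\lesssim u^3s,\qquad \mathrm E|U_b|+\mathrm E|R|\lesssim u^3s/m,\qquad 1/n\lesssim\tau^2\le u^{12}s^2.\tag{6}$$

*Case 2: $\tau<u^6s$ and $\delta\sqrt m\ge1/u$.* Now $s\le2\delta$. Let $\alpha_b(x)=\mathrm E|K_b(x,x')|$ for $x'$ drawn from class $b$. We divide the test examples into three groups.

First, suppose $yf_\infty(x)>\delta^2/8$. Then $\mathcal E$ requires $|f(x)-f_\infty(x)|\ge\delta^2/16$. By (3), (4) and (6),

$$\mathrm E|f(x)-f_\infty(x)|\lesssim u^3\delta/\sqrt m+1/m+u^{12}\delta^2\lesssim u^2\delta^2 .$$

So this group contributes $O(u^2)$ to $\Pr[\mathcal E]$.

Second, suppose $\alpha_y(x)\ge u\delta^2$. Put $\eta=u^2s/m$. By (6), $|U_y|+|R|\le\eta$ except with probability $O(u)$. Given $(x,y)$, the training labels and the examples of class $-y$, the variable $f(x)+yU_y-R$ is a constant plus $y(1-\nu_y)L_y$. By Lemma 3, this group contributes at most a constant times

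$$u+\frac{m\eta+\mathrm E\sigma_y(x)}{u\delta^2\sqrt m}\lesssim u+\frac{u}{\delta\sqrt m}\lesssim u.$$

Third, we show that few examples are left. Fix $b$, and take expectations within class $b$. Let

$$A=\{x:bf_\infty(x)\le\delta^2/8,\ \alpha_b(x)<u\delta^2\},\qquad q=\Pr[A],\qquad d=\mathrm E[(x-\mu_b)1_A(x)].$$

Pinsker's inequality in each coordinate, with (6), gives $\mathrm E[bf_\infty(x)]\ge\delta^2/2-O(1/n)\ge\delta^2/4$. Hence $|\langle w_\infty,d\rangle|\ge q\delta^2/8$. As $\|w_\infty\|\lesssim\delta$, we get $\|d\|\gtrsim q\delta$. For independent $x,x'$ from class $b$, it follows that

$$qu\delta^2\ge\mathrm E[K_b(x,x')1_A(x)1_A(x')]=\langle d/v_b,d\rangle\ge\|d\|^2\gtrsim q^2\delta^2 .$$

Therefore $q\lesssim u$.

*Case 3: $\tau<u^6s$ and $\delta\sqrt m<1/u$.* Now $s\le2/(u\sqrt m)$. By (2), $\mathrm E|B_b-\frac12|\lesssim\sqrt\tau+\delta\lesssim u^3$. By (3) and (6), $\mathrm E|\nu_bL_b|\lesssim u^3s/m$. So (4) becomes

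$$f(x)=C(x)+\sum_bb\Big[L_b+\frac{\nu_b}{2k_b}\Big]+R',\qquad \mathrm E|R'|\lesssim u^2m^{-3/2},$$

where $C(x)$ does not depend on the training set. The middle sum equals $\frac1m\sum_{j=1}^mX_j$, with

$$X_j=\frac{y^{(j)}K_{y^{(j)}}(x,x^{(j)})}{\pi_{y^{(j)}}}+\frac{\pi_+^{-2}+\pi_-^{-2}}{2m}\big(1\{y^{(j)}=1\}-\pi_+\big).$$

Given $x$, these variables are iid and centered, with standard deviation $O(\sigma_+(x)+\sigma_-(x)+1/m)$. The first summand has mean zero given $y^{(j)}$, so Jensen's inequality gives $\mathrm E|X_j|\gtrsim1/m$.

Put $\eta=um^{-3/2}\ge u^9s/m$. Then $\Pr[|R'|>\eta]\lesssim u$. By Lemma 3 and (6),

$$\Pr[|f(x)-R'|\le2\eta]\lesssim\sqrt m\,(m\eta+u^3s+1/m)\lesssim u.\qquad\square$$

Theorem 5 holds whether or not naive Bayes is accurate, and whether or not it is close to its limit. It therefore lets us compare entire learning curves.

**Corollary 6** *For every $n$, every regular $\mathcal D$, and all $m\ge1$ and $M\ge m^2$,*

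$$\varepsilon_{\rm Dis}(M)\le\varepsilon_{\rm Gen}(m)+O\big((m^2/M)^{1/22}+m^{-1/28}\big).$$

*Thus for each $\epsilon_0>0$ there is a $C$, polynomial in $1/\epsilon_0$ and independent of $n$ and $\mathcal D$, such that $\varepsilon_{\rm Dis}(M)\le\varepsilon_{\rm Gen}(m)+\epsilon_0$ whenever $m\ge C$ and $M\ge Cm^2$.*

**Proof.** Apply Proposition 1 to $F=f$, with $\gamma=t/m$ and $t=(m^2/M)^{5/11}$. Average over the training set of naive Bayes and use Theorem 5. $\square$

In particular, whatever naive Bayes achieves with order $\log n$ examples, $h_{\rm Dis}$ achieves to within $\epsilon_0$ with order $\log^2n$.

## 4 Examples

We now show that the exponent 2, the iid sampling and the margin penalty are all needed. In each example $y$ is a fair sign and $x=yz$, where $z$ is independent of $y$.

The first two examples use a familiar symmetry argument [4, 6, 10, 11]. Suppose the possible values of $z$ are orthonormal, and the test value of $z$ has not occurred in training. The reflection sending $z$ to $-z$ fixes every training input. A rotation-invariant learner must then treat $z$ and $-z$ alike, although their labels differ. Hence

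$$\text{expected error}\ \ge\ \tfrac12\Pr[\text{the test value of }z\text{ is unseen}].\tag{7}$$

Below, $r\ge4$ is a power of 4, and $H$ is an $r\times r$ Hadamard matrix whose first column is all ones. Its other columns sum to zero.

**Theorem 7** *Let $0<\epsilon_0\le\frac12$ and $n=8r^2$. There is a regular distribution, with $\rho_0=\frac18$, such that $\varepsilon(h_{{\rm Gen},\infty})=0$ and*

$$\varepsilon_{\rm Gen}(m)\lesssim\epsilon_0^{-3}\big(\sqrt n/m\big)^{1/2}\quad\text{for all }m,$$

*while every rotation-invariant learner given at most $\epsilon_0n/8$ examples has expected error at least $\frac12-\epsilon_0$.*

**Proof.** Let $G$ be the $r\times r$ Kronecker power of $J-2I$, where $J$ is the $4\times4$ all-ones matrix. It is a Hadamard matrix whose row and column sums all equal $\sqrt r$. Index the features by $(\omega,i,j)\in\{-1,1\}^3\times[r]\times[r]$. Define $3r$ *easy* vectors and $r^2$ *hard* vectors, with respective entries

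$$\omega_cH_{qj}\quad(c\in[3],\ q\in[r]),\qquad\qquad \omega_1\omega_2\omega_3\,G_{pi}H_{qj}\quad(p,q\in[r]).$$

Together they are orthonormal. Let $z$ be a uniform easy vector with probability $\epsilon_0$, and a uniform hard vector otherwise. With $M\le\epsilon_0r^2$ examples, (7) gives error at least $\frac12(1-\epsilon_0)(1-M/r^2)\ge\frac12-\epsilon_0$.

For naive Bayes, put $\lambda=\epsilon_0/3$ and $\kappa=(1-\epsilon_0)/\sqrt r$. The class means are $\pm\mu$, where

$$\mu(\omega,i,j)=1\{j=1\}\big(\lambda(\omega_1+\omega_2+\omega_3)+\kappa\,\omega_1\omega_2\omega_3\big).$$

These entries are at most $\frac34$ in magnitude, which gives regularity. Also $yf_\infty(x)=\langle2\operatorname{artanh}\mu,z\rangle$. Summing over the eight values of $\omega$, this equals

$$\frac{\operatorname{artanh}(3\lambda+\kappa)+\operatorname{artanh}(\lambda-\kappa)}{2r}\ge\frac{2\lambda}r\qquad\text{for easy }z,$$

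$$\frac{\operatorname{artanh}(3\lambda+\kappa)-3\operatorname{artanh}(\lambda-\kappa)}{2r^{3/2}}\ge\frac{4\lambda^3}{r^{3/2}}\qquad\text{for hard }z.$$

The second bound uses $\operatorname{artanh}3\lambda-3\operatorname{artanh}\lambda\ge8\lambda^3$. Thus $\varepsilon(h_{{\rm Gen},\infty})=0$.

To bound the fluctuations, we may assume $m\ge r$. A covariance matrix is dominated by the corresponding second-moment matrix. So, for an independent copy $z'$ of $z$,

$$\tau^2\le\mathrm E\langle z,z'\rangle^2=\Pr[z'=z]\le1/r.$$

Since $\mu$ is supported on a $1/r$ fraction of the features, $B_b=\frac12+O(1/r)$ and $K_b(x,x')=\langle x,x'\rangle+O(1/r)$. Hence $\sigma_b(x)\lesssim r^{-1/2}$ for easy $z$, and $\sigma_b(x)\lesssim1/r$ for hard $z$. Because $k_+=k_-$, the two terms $1/(2k_b)$ cancel in (4), leaving

$$\mathrm E|f(x)-f_\infty(x)|\lesssim\frac{\sigma_+(x)+\sigma_-(x)+1/r}{\sqrt m}.$$

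For either kind of $z$, Markov's inequality bounds the probability of a mistake by $O(\lambda^{-3}\sqrt{r/m})$. $\square$

With Proposition 1, this also shows that the order $1/m$ in Theorem 5 is optimal. The advantage comes from the curvature of the logarithm. It creates the product $\omega_1\omega_2\omega_3$ in the weights, and so carries information from the easy vectors to hard vectors orthogonal to them.

Case 3 of Theorem 5 relied on the randomness of the class counts. The next result shows that this cannot be avoided.

**Proposition 8** *For every $\epsilon_0>0$ there is a $c>0$ such that, for infinitely many $n$, some regular distribution with $\rho_0=\frac14$ has the following property. Naive Bayes, given three independent examples from each class, has expected error at most $\epsilon_0$. Every rotation-invariant learner given at most $cn$ examples, with or without fixed class counts, has expected error at least $\frac12-\epsilon_0$.*

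**Proof.** Let $N\ge\max(12,21/\epsilon_0)$ be a multiple of 4. With probability $4/N$, draw $\omega\in\{-1,1\}^N$ uniformly among the vectors with sum $N/2$. Otherwise draw it uniformly among those with sum 0.

The coordinates are exchangeable and $\mathrm E(\sum_p\omega_p)^2=N$, so a product of two distinct coordinates has mean zero. Also $\mathrm E(\sum_p\omega_p)^4=N^3/4>3N^2-2N$, so a product of four distinct coordinates has some mean $\chi>0$.

Choose $N\times N'$ sign matrices $A$ and $A'$ such that a random column of $A$ has this distribution and a random column of $A'$ is uniform on $\{-1,1\}^N$. The width $N'$ depends only on $N$. Let $n=N'r$, and let $z$ be uniform on the $Nr$ vectors

$$z_{p,q}(i,j)=\begin{cases}A_{pi}&j=1,\\ A'_{pi}H_{qj}&j>1,\end{cases}\qquad p\in[N],\ q\in[r].$$

These are orthonormal, and each coordinate of $z$ has mean $0$ or $\frac12$. The lower bound follows from (7) with $c=\epsilon_0N/N'$.

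Let $z$ come from the test example, $z_1,z_2,z_3$ from the training examples of its class, and $z_4,z_5,z_6$ from the others. With probability at least $1-21/N$, their seven indices $p$ are distinct. The quantity $yf(x)$ is the average over coordinates of

$$\psi(zz_1,zz_2,zz_3)-\psi(-zz_4,-zz_5,-zz_6),\qquad \psi(s_1,s_2,s_3)=\log\Big(1+\frac{s_1+s_2+s_3}{3+2l}\Big).$$

Expand $\psi$ as a multilinear polynomial on $\{-1,1\}^3$. The constant terms cancel, and the terms of degree one and two average to zero by orthogonality. The cubic coefficient $c_3$ is positive, since the logarithm has positive third derivative. So when the indices are distinct, $yf(x)=2c_3\chi/r>0$. $\square$

Lastly, an elementary example shows that Corollary 6 fails for plain minimization of training error. Split the features into halves. With probability $\frac9{10}$ let $z=(\mathbf 1,\omega)$, where $\omega$ is a uniform sign vector. Otherwise let $z=(-\mathbf 1,\pm\mathbf 1)$ with a fair sign. Then $|f_\infty(x)|=\operatorname{artanh}\frac45$, and Lemma 2 gives $\varepsilon_{\rm Gen}(m)\le\frac1{10}+O(m^{-1/2})$.

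For $M\le n/4$, with probability $1-O(e^{-\Omega(M)})$ the distinct training values of $z$ are linearly independent and all four exceptional labeled examples occur. The sample is then separable, and the exceptional examples force every separator to have $\langle\beta,(\mathbf 1,\mathbf 0)\rangle<0$. For each $\omega$, such a separator misclassifies the positive input $(\mathbf 1,\omega)$ or the negative input $(-\mathbf 1,\omega)$. Its error is at least $\frac9{20}$.

## 5 Discussion

Zheng et al. [12] extended the comparison of [7] to several classes and to the logistic loss, again under conditions that keep the limiting discriminant away from zero. Chatterji and Long [1] gave a counterpoint to [7]: for certain noisy high-dimensional mixtures, the maximum-margin classifier learns from a constant number of examples. Both works assume that the classes are suitably separated. Theorem 5 derives a margin from the sampling noise of naive Bayes itself, which is why Corollary 6 needs no such assumption.

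The closest comparison on a single distribution is that of Sabato, Srebro and Tishby [8]. For two unit-variance spherical Gaussians at Euclidean distance $2v$, they contrast $O(n/v^4)$ examples for the nearest-centroid rule with order $n/v^2$ for margin-error minimization under unfavorable tie-breaking. Theorem 7 instead applies to all rotation-invariant learners.

Their gap can be more than quadratic. In that range, however, the centroid rule needs nearly equal class counts or a corrected threshold, because its statistic has a bias of order $n(1/m_+-1/m_-)$. This bias is well known in high-dimensional discriminant analysis (see, e.g., [9]), and Case 3 of our proof uses its analog for naive Bayes. The rest of the proof shows that dependence among the features cannot hide this source of fluctuation without supplying another.

Lower bounds from rotation invariance, and the use of Hadamard matrices in them, go back to [6, 11] and are developed in [4, 10]. Those Hadamard problems use a feature equal to the label, which regularity forbids. The new ingredient in Section 4 is the design of regular distributions on which naive Bayes succeeds at the stated rates.

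Our upper bound has limits. It concerns smoothed naive Bayes on binary features, and does not cover very rare features or the Gaussian model with estimated variances. Like the analysis in [7], it is statistical: we do not claim that (1) can be minimized efficiently, or that a convex loss has the same guarantee. The powers of $1/\epsilon_0$ have not been optimized. Finally, approaching the best linear classifier can still take $\Omega(n)$ examples, so the two regimes of [7] can still occur. Corollary 6 bounds the lead that naive Bayes can hold in the first of them.
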